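\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\cE}{\mathcal E}
\newcommand{\cH}{\mathcal H}
\newcommand{\head}[1]{\bigskip\noindent{\bf #1}}

\begin{document}

\title{Sharp Approximation Rates of Deep Convolutional Neural Networks in High Dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Deep convolutional neural networks (CNNs) are applied to data of large dimension $d$, while most of their approximation theory keeps $d$ fixed. An exception is Zhou's estimate for Sobolev functions, which gives a relative error $O(d^{-1/4}\sqrt{\log d})$ with $O(d)$ parameters. That error is much larger than the one of the zero function. Here we measure errors against the zero function and find their exact order for Zhou's networks with bounded weights. For filter length $s$ and depth $J\gtrsim d/s+\log^3d$ polynomial in $d$, it is $\sqrt{d\log d/(sJ^2)}$. Thus the bound $d^{-1/4}\sqrt{\log d}$ improves by precisely the superexponentially small Sobolev embedding constant. For a fixed filter length, unbounded weights gain at most a further factor $\sqrt{\log d}$. We also prove that ReLU networks with $O(d)$ unshared weights, of any depth and architecture, have a normalized error bounded away from zero. So the decay of the error with the dimension does occur, and it requires weight sharing.
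\end{abstract}

\section{Introduction and Main Results}

A convolutional layer applies the same few weights at every position. One expects this to matter most when there are many positions, that is, when the input dimension $d$ is large. In his paper on the universality of deep CNNs, Zhou \cite{Zhou} supported this expectation by an error estimate whose constant is independent of $d$. He deduced that a CNN with a number of parameters linear in $d$ approximates Sobolev functions with a relative error tending to zero as $d$ grows, and noted that nothing similar was known for fully connected networks. This paper determines how far that estimate can be improved and proves that networks without weight sharing behave differently.

\head{Notation and Concepts}

\head{Convolutional Neural Networks.}

\medskip

We use exactly the networks of \cite{Zhou}. Let $\Omega=[-1,1]^d$, $\sigma(u)=\max\{u,0\}$, $2\le s\le d$ and $d_j=d+js$. A vector in $\R^{d_j}$ is regarded as a sequence on $\mathbb Z$ vanishing outside $\{1,\dots,d_j\}$. Given filters $w^{(j)}$ supported in $\{0,\dots,s\}$ and biases $b^{(j)}\in\R^{d_j}$, put
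$$
h^{(0)}(x)=x,\qquad h^{(j)}(x)=\sigma\big(w^{(j)}*h^{(j-1)}(x)-b^{(j)}\big),\quad j=1,\dots,J.
$$
A bias is \emph{admissible} if its entries with indices $s+1,\dots,d_j-s$ coincide. All biases except the last must be admissible. The output is $c\cdot h^{(J)}(x)$ with $c\in\R^{d_J}$, and the number of free parameters is
$$N=(5s+2)J+2d-2s-1.$$
For $2\le B\le\infty$, let $\cH_{J,B}$ be the set of output functions on $\Omega$ for which all of $\|w^{(j)}\|_1$, $\|b^{(j)}\|_\infty$ and $\|c\|_\infty$ are at most $B$.

For comparison, let $\mathcal N_W$ be the set of functions computed by feedforward ReLU networks with an affine output and at most $W$ nonzero weights and biases, each occurrence being counted. The depth, the graph and the sizes of the weights are arbitrary, and skip connections are allowed.

\head{Sobolev Functions and the Normalized Error.}

\medskip

Write $F(x)=\int\widehat F(\omega)e^{i\omega\cdot x}d\omega$ and let $\|F\|=\|(1+|\omega|^2)^{r/2}\widehat F\|_{L^2}$ be the norm of $H^r(\R^d)$. We assume that $\nu:=r-d/2\ge2$. For integers $r>d/2+2$ and $J\ge 2d/(s-1)$, Theorem B of \cite{Zhou} states that
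\begin{equation}\label{zhou}
\inf_{g\in\cH_{J,\infty}}\|F-g\|_{C(\Omega)}\le C\|F\|\sqrt{\log J}\,J^{-\frac12-\frac1d}
\end{equation}
with an absolute constant $C$. On the other hand, the best constant in $\|F\|_{C(\Omega)}\le\kappa\|F\|$ is
$$
\kappa=\Big(\frac{\pi^{d/2}\Gamma(\nu)}{\Gamma(r)}\Big)^{1/2}\le\Big(\frac{2\pi e}{d}\Big)^{d/4}.
$$
Hence $g=0$ satisfies \eqref{zhou} for all depths up to $d^{(1/2-o(1))d}$. To see what a network achieves at moderate depth, one has to divide by $\kappa$. We put $\|F\|_*=\kappa\|F\|$ and define the \emph{normalized error} of a set $\mathcal G$ of functions by
$$
\cE(\mathcal G)=\sup_{\|F\|_*\le1}\ \inf_{g\in\mathcal G}\|F-g\|_{C(\Omega)} .
$$
Then $\cE(\{0\})=1$, and $\kappa\,\cE(\mathcal G)$ is the worst relative error in the sense of \cite{Zhou}. The quantity $\cE$ does not depend on the constant factor in the Fourier transform.

\head{Deep CNNs in High Dimensions}

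\medskip

Our first result bounds the normalized error from both sides with absolute constants. It covers the smallest Sobolev indices allowed in \eqref{zhou}, which give the largest function classes.

\head{Theorem A.}
There are absolute constants $C_0,c_1,c_2>0$ such that, if $2\le s\le d$, $2\le\nu\le\sqrt d$ and
\begin{equation}\label{range}
C_0\Big(\frac ds+\log^3d\Big)\le J\le \exp\big(\sqrt d/C_0\big),
\end{equation}
then for every $2\le B<\infty$,
$$
c_1\sqrt{\frac{d\log d}{sJ^2\log B}}\ \le\ \cE(\cH_{J,B})\ \le\ c_2\sqrt{\frac{d\log (sJ)}{sJ^2}} .
$$
The upper bound holds for all $\nu\ge2$.

\medskip

When $B$ is fixed and $J$ is at most a fixed power of $d$, the two bounds have the same order. Consider the choice $s=\lceil1+d^\tau/2\rceil$, $J=\lceil4d^{1-\tau}\rceil L$ made in \cite{Zhou}, with $0\le\tau<1$ and a sufficiently large fixed integer $L$. The network has $O(Ld)$ parameters, and for large $d$,
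\begin{equation}\label{linear}
\cE(\cH_{J,2})\asymp\frac1L\sqrt{\frac{\log d}{d^{1-\tau}}}.
\end{equation}
For $\tau=1/2$ the relative error has the order $\kappa\,d^{-1/4}\sqrt{\log d}$. This is Zhou's bound multiplied by $\kappa$, including its logarithmic factor.

Our second result places no restriction on the weights.

\head{Theorem B.}
Under the assumptions of Theorem A, with an absolute constant $c_3>0$,
$$
\cE(\cH_{J,\infty})\ge c_3\Big(sJ+\frac{sJ^2\log(sJ)}{d\log d}\Big)^{-1/2}.
$$

\medskip

For polynomial depths $J\gtrsim d$, this bound has the order $\sqrt{d/(sJ^2)}$, within a factor $\sqrt{\log d}$ of the upper bound. The condition $J\gtrsim d$ follows from \eqref{range} whenever the filter length is fixed.

Our third result shows that nothing like \eqref{linear} holds without weight sharing.

\head{Theorem C.}
There is an absolute constant $c_4>0$ such that, for all sufficiently large $d$, all $2\le\nu\le\sqrt d$ and all integers $d\le W\le\frac1{20}d\log d$,
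$$\cE(\mathcal N_W)\ge c_4\sqrt{d/W}.$$

\medskip

So with $Ld$ parameters, an unshared network has normalized error at least $c_4/\sqrt L$ in every large dimension, even if its architecture is adapted to the target. For large fixed $L$, a CNN with $s=2$ and the same number of parameters has normalized error $O(\sqrt{(\log d)/d})$.

The upper bound rests on the fact that a one-channel CNN can run a parallel program with constant overhead. Consider cells $i=1,\dots,I$, each holding real registers $V_1(i),\dots,V_R(i)$, and set $V_\mu(i)=0$ for $i\le0$. A \emph{step of reach $t$} forms
\begin{equation}\label{step}
\Lambda_\mu(i)=\beta_\mu+\sum_{\mu'}\sum_{e=0}^ta_{\mu\mu'e}V_{\mu'}(i-e)
\end{equation}
and replaces each register $V_\mu$ by either $\Lambda_\mu$ or $\sigma(\Lambda_\mu)$. The coefficients and these choices are the same in all cells. A \emph{program of type $(R,A)$} is a sequence of such steps, in each of which the absolute values of all the coefficients $\beta_\mu,a_{\mu\mu'e}$ sum to at most $A$.

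\head{Theorem D.}
Given $R$ and $A$, there are a power of two $q$ and a constant $C$ with the following property. Let $2\le s\le d$, let $t$ be the largest odd integer not exceeding $\max\{1,s/(3q)\}$, and let $D\ge d$ be an odd multiple of $t$. For $x\in\Omega$, denote by $\bar x$ the $D$-periodic extension of $(x_1,\dots,x_d,0,\dots,0)\in\R^D$. Run a program of type $(R,A)$ with $T$ steps of reach $t$ on $I\ge D$ cells, starting from
$$V_1(i)=(1+\bar x_{qi+1})/2$$
and from arbitrary constants $V_\mu(i)\in[0,1]$ for $\mu\ge2$. Then for any $\mu$ and $|\epsilon|\le1$, the final value of $\epsilon\sum_iV_\mu(i)$, as a function of $x$, belongs to $\cH_{J,2}$ for every $J\ge C(T+I/t)$.

\head{Discussion}

\medskip

The closest earlier estimate is contained in the proof of \eqref{zhou}, which uses the ridge approximation of Klusowski and Barron \cite{KB}. For the smallest admissible $r$, that proof bounds a constant of order $\kappa d^2$ by an absolute one. Keeping it gives $\cE(\cH_{J,\infty})=O(d^3/\sqrt{sJ})$ in the range \eqref{range}. This becomes nontrivial at about $d^6$ parameters, whereas Theorem A does so at $O(d)$ parameters.

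Later work has mostly addressed the exponent of $J$. For smoothness $\alpha<(d+3)/2$, the rate $J^{-\alpha/d}$ was proved in \cite{YZ} for the present networks and in \cite{YFZ} for norm-constrained networks with several channels. Up to logarithms, the rate $J^{-2\alpha/d}$ was obtained with downsampling in \cite{SJLH} and with max-pooling in \cite{WL}. Sharp rates for fully connected networks are given in \cite{Y18,Siegel,Nagler}. The constants in these results are unspecified functions of $d$ or, as in \cite{SJLH,Nagler}, are bounded polynomially in $d$. They therefore give no information at the scale $\kappa$. The dimension-explicit estimates of \cite{SUV} for Sobolev classes concern the $L^2$ error. Dividing by the initial error is standard in tractability theory \cite{NW}, and the smallness of Sobolev embedding constants in high dimensions was studied in \cite{NUWZ}.

Advantages of CNNs have been proved over shallow networks for radial functions \cite{MSZ}, and in sample complexity over fully or locally connected networks trained by equivariant algorithms \cite{LZA,WW}. Theorem C concerns approximation of an isotropic Sobolev ball, whose members need have no invariance or compositional structure. The advantage comes from the number of neurons: with $O(d)$ parameters a CNN can have order $d^2$ of them, and an unshared network only $O(d)$.

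Several ingredients of our proofs are known. Uniform approximation by translates of the Sobolev kernel goes back to Girosi \cite{Girosi}; we select the translates by the perceptron argument \cite{Novikoff}. We use bit extraction \cite{BMM}, Yarotsky's squaring network \cite{Y17} and systolic pipelining \cite{Kung}. Factorizing filters and keeping layers linear by large biases are ideas of \cite{Zhou}. Theorem B combines the layerwise count of \cite{BMM,BHLM} with the reduction to connected components of Warren \cite{Warren} and Karpinski and Macintyre \cite{KM}. The usual shattering argument would not suffice. Our ball shatters at most $\epsilon^{-2}$ points with margin $\epsilon$, and this misses the $d\log d$ bits needed to locate each translate.

Our results have three limitations. For unbounded weights and $J\ll d$, Theorems A and B leave a polynomial gap: at $\tau=1/2$ the normalized error lies between the orders $d^{-1/2}$ and $d^{-1/4}\sqrt{\log d}$. By Theorem A, polynomially bounded weights cannot improve the exponent $1/4$. Theorem C says nothing about unshared networks with many more than $d\log d$ weights. Finally, the absolute constants are large, and we have not optimized them.

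\head{Methods}

\medskip

Outside the proof of Theorem D, all implied constants are absolute. Condition \eqref{range} forces $d$ and $J$ to be as large as we wish when $C_0$ is large.

Inserting $(1+|\omega|^2)^{-r}=\Gamma(r)^{-1}\int_0^\infty\gamma^{r-1}e^{-\gamma(1+|\omega|^2)}d\gamma$ and integrating the Gaussian, we find
\begin{equation}\label{kernel}
\int_{\R^d}\frac{e^{i\omega\cdot x}}{(1+|\omega|^2)^r}\,d\omega=\kappa^2\phi(|x|^2),\qquad \phi(v)=\mathbb E\,e^{-v/(4\gamma)},
\end{equation}
where $\gamma$ has the density $\gamma^{\nu-1}e^{-\gamma}/\Gamma(\nu)$. Thus $K_z(x)=\phi(|x-z|^2)$ is the reproducing kernel for $\|\cdot\|_*$, so that $F(z)=\langle F,K_z\rangle_*$ and $\|K_z\|_*=1$. This confirms that $\kappa$ is the embedding constant. The bound on $\kappa$ follows from $\Gamma(r)/\Gamma(\nu)\ge\Gamma(d/2+1)\ge(d/2e)^{d/2}$. The function $\phi$ is positive and decreasing, and $|\phi'|\le1/(4(\nu-1))\le1/4$. Consequently
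\begin{equation}\label{lip}
\|K_x-K_z\|_*^2=2-2\phi(|x-z|^2)\le|x-z|^2 .
\end{equation}

\head{Proof of the upper bound in Theorem A.}
We describe a program of absolute type $(R,A)$ and apply Theorem D. Let $q$ and $t\asymp s$ be as in that theorem; note that $2t\le s$.

\smallskip
\emph{Parameters.} Put $J_0=\lfloor J/C_1\rfloor$, with an absolute constant $C_1$ fixed below. Write $\operatorname{odd}(y)$ for the least odd integer $\ge y$, and set
$$
\ell=\operatorname{odd}(10\log_2(sJ)),\quad u=\min\{\ell,\operatorname{odd}(d/t)\},\quad P=\operatorname{odd}(d/(ut)),\quad D=Put .
$$
Then $D$ is odd, $ut\le2d$ and $d\le D\le5d$. Either $u=\ell$ or $P=1$, so $P\ell\le D/t+\ell$. If $C_0$ is large in terms of $C_1$, then \eqref{range} gives $\ell^2\le d$ and $J_0\ge\max\{D/t,\ell^3\}$. Define
$$
G=\lfloor tJ_0/D\rfloor,\qquad E=\lfloor J_0/\ell^3\rfloor,\qquad n=GE\ell^2\asymp\frac{sJ^2}{d\log(sJ)},\qquad\epsilon=n^{-1/2}.
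$$
It suffices to prove $\cE(\cH_{J,2})=O(\epsilon)$.

\smallskip
\emph{Kernel expansion.} Call $z\in\Omega$ a grid point if every $(1+z_i)/2$ lies in $2^{-\ell}\{0,\dots,2^\ell-1\}$. Let $\|F\|_*\le1$ and start with the residual $f=F$. As long as $|f(z)|>\epsilon$ at some grid point, subtract $\epsilon\operatorname{sgn}(f(z))K_z$ from $f$. This lowers $\|f\|_*^2$ by $2\epsilon|f(z)|-\epsilon^2>\epsilon^2$, so the process stops after at most $n$ subtractions. The last residual is $1$-Lipschitz by \eqref{lip}. We obtain grid points $z_1,\dots,z_n$, called centers, and signs $\alpha_k\in\{-1,0,1\}$ with
\begin{equation}\label{greedy}
\Big\|F-\epsilon\sum_{k=1}^n\alpha_kK_{z_k}\Big\|_{C(\Omega)}\le\epsilon+2^{1-\ell}\sqrt d=O(\epsilon).
\end{equation}

\smallskip
\emph{Three subroutines.} Each of them acts within a cell, uses $O(1)$ registers and has bounded coefficients. Minima, absolute values and clipping to $[0,1]$ take $O(1)$ steps.

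(i) A finite bit string is stored as the initial constant $Z=\sum_{k\ge1}\beta_k4^{-k}$. Its first bit is $\beta_1=\min\{1,\sigma(8Z-1)\}$, and $4Z-\beta_1$ stores the rest. So every cell can read its own string exactly, at $O(1)$ steps per bit.

(ii) Let $g(v)=2\min\{v,1-v\}$. The function $\operatorname{sq}(v)=v-\sum_{k=1}^\ell4^{-k}g^{\circ k}(v)$ is the piecewise linear interpolant of $v^2$ on $[0,1]$ with mesh $2^{-\ell}$ \cite{Y17}. It has values in $[0,1]$, has error at most $4^{-\ell}$, and takes $O(\ell)$ steps. By $ab=(\frac{a+b}2)^2-(\frac{|a-b|}2)^2$ and clipping, products in $[0,1]$ are computed within $2\cdot4^{-\ell}$ in $O(\ell)$ steps.

(iii) The function $\psi(v)=\phi(4Dv)=\mathbb E\,e^{-Dv/\gamma}$ is $D$-Lipschitz. Expanding the exponential gives
$$
\psi(2^{-j}(1-y))=\sum_{k\ge0}p_{jk}y^k\quad(0\le y\le1),\qquad p_{jk}\ge0,\quad\sum_kp_{jk}=1 .
$$
For $v\in[0,1]$ put $v_0=v$, $v_{j+1}=\min\{1,2v_j\}$ and $y_j=\min\{\frac12,1-v_j\}$. Then $2^{-j}(1-y_j)$ is the point of $[2^{-j-1},2^{-j}]$ nearest to $v$. By telescoping,
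$$
\psi(\max\{v,2^{-\ell}\})=\psi(1)+\sum_{j=0}^{\ell-1}\sum_{k\ge1}p_{jk}y_j^k .
$$
Keep the terms with $k\le\ell$, compute the powers successively by (ii), and clip the sum to $[0,1]$. This takes $O(\ell^3)$ steps and gives $\psi(v)$ within $(D+\ell+2\ell^2)2^{-\ell}=O(D2^{-\ell})$.

\smallskip
\emph{The program.} Take $I=(G+1)D$ cells. The first $GD$ cells form $G$ groups of $D$ consecutive cells. Assign $E\ell^2$ centers to each group and number them within the group. Write $X=V_1$, and for a center $z$ put $\zeta_z(i)=(1+\bar z_{qi+1})/2$, a number with $\ell$ binary digits. Since $q$ and $D$ are coprime, summation over any group gives
\begin{equation}\label{dist}
\frac1D\sum_i\big(X(i)-\zeta_z(i)\big)^2=\frac{|x-z|^2}{4D}.
\end{equation}
A register $\chi$ equals $1$ in the last cell of each group and $0$ elsewhere. Registers $S,Q,O$ start at $0$. A \emph{round} consists of the following $O(\ell)$ steps.
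\begin{enumerate}
\item Read an $\ell$-digit number $\zeta$ by (i), and set $Y=\operatorname{sq}(|X-\zeta|)$.
\item Perform $u$ \emph{sweeps}. A sweep is $S\leftarrow\sigma(S-\chi)$, followed by
$$S(i)\leftarrow S(i-t)+\frac1D\sum_{e=0}^{t-1}Y(i-e).$$
\item Set $Q(i)\leftarrow\sigma\big(Q(i-1)-\chi(i)\big)+\min\{S(i),\chi(i)\}$.
\end{enumerate}

Divide each group into $Pu$ segments of $t$ cells. We always have $S\ge0$. By induction, $S\le at/D\le1$ at the end of segment $a$, and the first instruction of a sweep clears $S$ at the end of every group. So a sweep moves each partial sum to the end of the next segment, adds the contribution of that segment, and starts a fresh sum in the first segment. After round $k\ge P$, the sum at the end of a group consists of contributions from the segments $a=1,\dots,Pu$. That of segment $a$ was made in sweep $ku-Pu+a$, which belongs to round $k-P+\lceil a/u\rceil$.

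We choose the stored strings so that a cell $i$ in segment $a$ reads $\zeta_z(i)$, for the $j$-th center $z$ of its group, in round $j-1+\lceil a/u\rceil$. All other numbers read are zero. By \eqref{dist}, after round $j+P-1$ the last cell of the group holds $|x-z|^2/(4D)$ in $S$, within $4^{-\ell}$. Instruction 3 copies this number into $Q$ and shifts the earlier ones one cell to the right. It keeps $Q\in[0,1]$ in all cells.

The program runs $P-1$ rounds and then $E$ \emph{epochs}. An epoch begins with $\ell^2$ rounds. Since $\ell^2\le D$, the $G\ell^2$ squared distances completed in these rounds then lie in the registers $Q$ of distinct cells, whose positions do not depend on $x$. Every cell now computes an approximation $V\in[0,1]$ of $\psi(Q)$ by (iii). It reads two bits $\beta^+,\beta^-$ from a second string and adds
$$\min\{V,\beta^+\}-\min\{V,\beta^-\}=(\beta^+-\beta^-)V$$
to $O$. We arrange that $\beta^+-\beta^-=\alpha_k$ if the cell holds the distance to a center $z_k$ completed in this epoch, and $\beta^+=\beta^-=0$ otherwise.

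At the end, $\epsilon\sum_iO(i)$ differs from $\epsilon\sum_k\alpha_kK_{z_k}(x)$ by $O(\epsilon nD2^{-\ell})=O(\epsilon)$. The number of steps is $O(P\ell+E\ell^3)=O(J_0)$, and $I/t\le2J_0$. For $C_1$ large enough, Theorem D places this function in $\cH_{J,2}$. Together with \eqref{greedy}, this proves the upper bound. \qed

\bigskip

The three lower bounds use the same test functions. Put $\rho=6d^{1/4}$ and $M=\lceil d^{d/5}\rceil$.

\head{Lemma 1.}
Let $d$ be sufficiently large, $2\le\nu\le\sqrt d$, $1\le n\le e^{\sqrt d/200}$ and $\lambda=(2n)^{-1/2}$. There are disjoint closed cubes $\Omega_1,\dots,\Omega_n\subset\Omega$ and sets $\mathcal Z_k\subset\Omega_k$, each of $M$ points at mutual distances at least $3\rho$, with the following property. If $\cE(\mathcal G)<\lambda/4$, then for every $\mathbf z=(z_1,\dots,z_n)\in\prod_k\mathcal Z_k$ some $g_{\mathbf z}\in\mathcal G$ satisfies, for all $k$,
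\begin{equation}\label{locate}
g_{\mathbf z}(z_k)>\tfrac34\lambda,\qquad g_{\mathbf z}(x)<\tfrac12\lambda\quad\text{if }x\in\Omega_k\text{ and }|x-z_k|\ge\rho .
\end{equation}

\head{Proof.}
By Hoeffding's inequality, a Hamming ball of radius $d/4$ contains at most $2^de^{-d/8}$ points. So we can greedily choose $a_1,\dots,a_n\in\{\pm\frac12\}^d$ that differ pairwise in at least $d/4$ coordinates. The cubes $\Omega_k=a_k+[-\frac14,\frac14]^d$ have mutual distances at least $\sqrt d/4$. A Euclidean ball of radius $3\rho$ has volume at most $(18\pi e\rho^2/d)^{d/2}$. Hence a maximal $3\rho$-separated subset of $\Omega_k$ has at least $(d^{1/4}/(36\sqrt{2\pi e}))^d\ge M$ points, and we keep $M$ of them.

Since $\mathbb E\,e^{\gamma/2}=2^\nu$, we have $\mathbb P(\gamma>2\sqrt d)\le e^{-0.3\sqrt d}$. Then \eqref{kernel} gives
$$\phi(v)\le e^{-0.3\sqrt d}+e^{-v/(8\sqrt d)}.$$
For large $d$, this implies $n\phi(d/16)\le\frac18$ and $\phi(\rho^2)\le\frac18$. Therefore $F=\lambda\sum_kK_{z_k}$ satisfies $\|F\|_*^2\le\frac98n\lambda^2\le1$ and $F(z_k)\ge\lambda$, while $F(x)\le\lambda/4$ at the points $x$ in \eqref{locate}. Any $g_{\mathbf z}\in\mathcal G$ with $\|F-g_{\mathbf z}\|_{C(\Omega)}<\lambda/4$ has the required properties. \qed

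\bigskip

We also use a theorem of Basu, Pollack and Roy \cite{BPR}. Take $m\ge1$ real polynomials of degree at most $\Delta\ge1$ on $\R^N$, and partition $\R^N$ according to their signs in $\{-1,0,1\}$. The total number of connected components of the parts is at most
\begin{equation}\label{bpr}
\sum_{j=0}^N\binom mj4^j\Delta(2\Delta-1)^{N-1}\le(10m\Delta)^N .
\end{equation}

The next two proofs need only that $d$ is large and $\max\{d/s,\log d\}\le J\le e^{\sqrt d/1000}$. So they also apply to the networks with at most $75d$ parameters considered in \cite{Zhou}. These conditions imply $N\le8sJ$, $d_J\le2sJ$ and $(sJ)^4\le e^{\sqrt d/200}$.

\head{Proof of Theorem B.}
Let $g(x,\theta)$ be the output for the parameter vector $\theta\in\R^N$, and let $U\le2sJ^2$ be the number of neurons. We claim that a subset of $\R^N$ defined by at most $N$ equations $g(x_i,\theta)=y_i$ has at most
$$\mathcal K=\big(10N(U+1)(J+1)\big)^{N(J+1)}$$
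connected components. Once the signs of the preactivations at the inputs $x_i$ are fixed in the layers before $j$, those of layer $j$ are polynomials in $\theta$ of degree at most $j$. Applying \eqref{bpr} layer by layer gives at most $(10NUJ)^{NJ}$ sign patterns. The part of our set with a given pattern is described by the signs of at most $N(U+1)$ polynomials of degree at most $J+1$. One more application of \eqref{bpr} proves the claim.

Let $n\le(sJ)^4$ and suppose that $\cE(\cH_{J,\infty})<\lambda/4$. List the $m=nM$ points of $\bigcup_k\mathcal Z_k$ as $x_1,\dots,x_m$, and put $f_i(\theta)=g(x_i,\theta)-\frac58\lambda$. By \eqref{locate}, there are $M^n$ vectors $\alpha\in\{\pm1\}^m$ for which the inequalities $\alpha_if_i>\lambda/8$, $1\le i\le m$, have a common solution. A locally Lipschitz map from $\R^N$ to $\R^{N+1}$ has an image of measure zero. So we can choose $\epsilon_i\in(0,\lambda/8)$ such that no $\theta$ satisfies more than $N$ of the equations $|f_i(\theta)|=\epsilon_i$.

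For each of our vectors $\alpha$, the closed set $\mathcal C=\{\theta:\alpha_if_i(\theta)\ge\epsilon_i\text{ for all }i\}$ is nonempty. Choose a point of $\mathcal C$ at which the set $\mathcal I$ of indices with equality is as large as possible. Then $|\mathcal I|\le N$. Let $\mathcal V$ be the component of $\{\theta:\alpha_if_i(\theta)=\epsilon_i,\ i\in\mathcal I\}$ containing this point. By maximality, all other inequalities are strict on $\mathcal V\cap\mathcal C$. So $\mathcal V\cap\mathcal C$ is open and closed in $\mathcal V$. It follows that $\mathcal V\subset\mathcal C$, and hence $\mathcal V$ determines $\alpha$.

There are at most $(2m+1)^N$ choices for $\mathcal I$ and the signs on it. Thus $M^n\le(2nM+1)^N\mathcal K$. Taking logarithms and using $n\le M$, we obtain
$$
n\le C\,\Xi,\qquad\Xi:=sJ+\frac{sJ^2\log(sJ)}{d\log d},
$$
with an absolute constant $C$. The integer $n=\lfloor C\Xi\rfloor+1$ is at most $(sJ)^4$ and violates this inequality. For this $n$ we conclude that $\cE(\cH_{J,\infty})\ge\lambda/4\ge c_3\Xi^{-1/2}$. \qed

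\head{Proof of the lower bound in Theorem A.}
Put $\Xi_B=sJ^2\log B/(d\log d)\ge\log2$. If $\log B\ge sJ$, then $\Xi\le2\Xi_B$, and Theorem B gives the result. So assume $\log B<sJ$, which implies $\Xi_B\le(sJ)^3$.

Consider two networks obeying the bound $B$ whose parameters differ by at most $\delta$ in each coordinate. By induction, their $j$-th layers are bounded by $(2B)^j$ and differ by at most $(s+2)(2B)^j\delta$ on $\Omega$. Their outputs differ by at most $d_J(s+2)(2B)^{J+1}\delta$. Let $n\le(sJ)^4$ and choose $\delta$ to make this quantity equal to $\lambda/4$. Since $J\ge\log d$, we have $\log(1+2B/\delta)=O(J\log B)$.

If $\cE(\cH_{J,B})<\lambda/4$, then by \eqref{locate} the $M^n$ functions $g_{\mathbf z}$ have mutual distances greater than $\lambda/4$. Their parameter vectors lie in different cubes of a grid of mesh $\delta$ on $[-B,B]^N$. Hence $M^n\le(1+2B/\delta)^N$, which gives $n\le C\Xi_B$. Taking $n=\lfloor C\Xi_B\rfloor+1$ proves the bound. \qed

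\head{Proof of Theorem C.}
Let $n\le d$ and suppose that $\cE(\mathcal N_W)<\lambda/4$. We shall give each $\mathbf z$ in Lemma 1 a short description.

A neuron whose bias and incoming weights all vanish can be deleted or added freely. So we may assume that there are exactly $W$ neurons, listed in topological order. Record $W$ of the at most $(W+1)(d+W+1)$ coefficient positions, including all those which are nonzero in the network for $g_{\mathbf z}$. There are $d^{O(W)}$ possible records. Let $\theta\in\R^W$ contain the coefficients at these positions.

For each $k$, record the set $\mathcal A_k$ of neurons with positive preactivation at $z_k$. Replace $\sigma$ by the identity on $\mathcal A_k$ and by zero elsewhere. The resulting preactivations are affine in $x$, and their coefficients are polynomials in $\theta$ of degree at most $W$. Let $\Pi_k$ be the set of $x\in\Omega_k$ at which they are nonnegative on $\mathcal A_k$ and nonpositive elsewhere. This is a compact polytope containing $z_k$ and defined by $W+2d$ inequalities. On $\Pi_k$ the modified network agrees with the original one, so $g_{\mathbf z}$ is affine there. Hence some vertex $v_k$ of $\Pi_k$ has $g_{\mathbf z}(v_k)\ge g_{\mathbf z}(z_k)$, and \eqref{locate} forces
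\begin{equation}\label{vertex}
|v_k-z_k|<\rho .
\end{equation}
Record $d$ linearly independent constraints which are tight at $v_k$. For each $k$, there are at most $2^{2W+2d}$ choices of $\mathcal A_k$ and these constraints.

By Cramer's rule, the $i$-th coordinate of $v_k$ is $p_{ki}(\theta)/p_{k0}(\theta)$ with $p_{k0}(\theta)\ne0$. These polynomials have degree at most $dW$ and depend only on the records made so far. Finally, record the signs at $\theta$ of the at most $4nd^2$ polynomials
$$
p_{k0},\qquad p_{ki}-\frac ad\,p_{k0}\qquad(1\le k\le n,\ 1\le i\le d,\ a\in\mathbb Z,\ |a|\le d).
$$
By \eqref{bpr}, there are at most $(40nd^3W)^W=d^{O(W)}$ possibilities.

These signs determine every coordinate of every $v_k$ within $1/d$. If $\mathbf z$ and $\mathbf z'$ have the same records, then \eqref{vertex} gives $|z_k-z_k'|<2\rho+1<3\rho$ for all $k$, and so $\mathbf z=\mathbf z'$. Therefore
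$$d^{nd/5}\le M^n\le2^{n(2W+2d)}\,d^{O(W)}.$$
For $W\le\frac1{20}d\log d$ and large $d$, we have $2^{2W+2d}\le d^{d/10}$. It follows that $n\le CW/d$. The choice $n=\lfloor CW/d\rfloor+1\le d$ violates this inequality and proves the theorem. \qed

\bigskip

It remains to realize programs by CNNs. The next lemma extends the bias construction of \cite{Zhou} by feeding in data through the free boundary entries. A scalar subtracted from a sequence is subtracted from every entry.

\head{Lemma 2.}
Let $h$ be the input $x$ or the output of a layer, with $\|h\|_\infty\le2$ on $\Omega$.

(a) Let $a,b\ge2$ and $0\le\beta\le b$. For $1\le j\le k$, let $u_j$ be a filter supported in $\{0,\dots,s\}$ with $\|u_j\|_1\le a$, and let $p_j$ be a sequence supported in $\{1,\dots,s\}$ with $\|p_j\|_\infty\le b$. Put $v_0=h$ and $v_j=u_j*v_{j-1}+p_j$. Then $k$ further layers, with filters $u_j$ and admissible biases of size at most $3b(2a)^k$, produce $\sigma(v_k-\beta)$.

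(b) Let $2t\le s$, let $D$ be an odd multiple of $t$, and let $H$ be a positive even multiple of $D$. Suppose that $h$ is supported in $\{1,\dots,D\}$, and let $\bar h$ be its $D$-periodic extension. For any $y\in[-2,2]^H$, there are $H/(2t)$ further layers which produce $\sigma(\bar h_i+y_i)$ for $1\le i\le H$ and zero elsewhere. Their filters have $\ell_1$ norm at most $4$, and their biases are admissible and of size $2^{O(H/t)}$.

\head{Proof.}
(a) Set $B_0=0$, $B_k=-\beta$, and $B_j=b(2a)^j\ge\|v_j\|_\infty$ for $0<j<k$. Give the $j$-th new layer the bias $B_{j-1}u_j*\mathbf 1-B_j\mathbf 1-p_j$, where $\mathbf 1$ denotes the all-ones vector of the appropriate width. This bias is admissible, since $u_j*\mathbf 1$ is constant away from its first and last $s$ entries. By induction the preactivation is $v_j+B_j\mathbf 1$, which is nonnegative for $j<k$. Since $\beta\ge0$, the formula $\sigma(v_k-\beta)$ is also valid outside the range of the last layer.

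(b) Identify a sequence $v$ with its symbol $\sum_iv_iz^i$, and put $\xi=z^t$ and $k=H/(2t)$. The polynomial $1+z^D+\dots+z^H$ has degree $2k$ in $\xi$. Its roots in $\xi$ are roots of unity of odd order, different from $1$, so none is real. It is therefore a product of $k$ factors $u_j=1-2\xi\cos\vartheta_j+\xi^2$. These are filters of $\ell_1$ norm at most $4$, supported in $\{0,\dots,2t\}$.

Write $\sum_{i=1}^H(y_i+2)z^i=\sum_{e=1}^tz^eA_e(\xi)$ with $\deg A_e<2k$. Divide $A_e$ by $u_k$, the quotient by $u_{k-1}$, and so on. This gives $A_e=\sum_jr_{ej}\prod_{l>j}u_l$, with remainders $r_{ej}$ of degree at most one. Each quotient is the polynomial part of some $A_e/\prod_{l>j}u_l$. In a product of at most $2k$ series $(1-\zeta/\xi)^{-1}$ with $|\zeta|=1$, the first $2k$ coefficients have modulus at most $2^{4k}$. So all quotients and remainders have coefficients of size $2^{O(k)}$.

The sequences $p_j=\sum_ez^er_{ej}(z^t)$ are supported in $\{1,\dots,2t\}$. With these data, the sequence $v_k$ in (a) equals $\bar h_i+y_i+2$ for $1\le i\le H$ and is at most $2$ elsewhere. Apply (a) with $\beta=2$. \qed

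\head{Proof of Theorem D.}
Implied constants now depend on $R$ and $A$. Representing each register by its positive and negative parts, we may assume that all updates have the form $\sigma(\Lambda_\mu)$. After adding unused registers and renaming $R$ and $A$, the registers are $V_1,\dots,V_{R-1}$, the number $R$ is a power of two, and $A\ge1$. All register values lie in $[0,A^T]$. Put
$$q=R^2,\qquad\eta=A^{-T}/(A+2RA+1).$$

We use two \emph{layouts}, $\pi_\mu=\mu$ and $\pi_\mu=R\mu$, for $0\le\mu<R$. A sequence \emph{encodes} a state, with layout $\pi$ and offset $o$, if for $1\le i\le I$ it equals $1$ at $o+qi$ and $\eta V_\mu(i)$ at $o+qi+\pi_\mu$ for $\mu\ge1$, and vanishes elsewhere.

\smallskip
\emph{The initial state.} Apply Lemma 2(b) to $x$, with $H$ the least even multiple of $D$ not below $q(I+1)$. Take $y=1$ at the positions $qi+1$, $1\le i\le I$, and $y=-2$ elsewhere. This leaves $2V_1(i)$ at those positions and zero at all others. One more layer multiplies by $\eta/2$.

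Let $D'$ be the least odd multiple of $t$ not below $q(I+1)$. Apply Lemma 2(b) again, with period $D'$ and $H=2D'$. Let $y$ hold the ones and the constants $\eta V_\mu(i)$, $\mu\ge2$, at their positions in the first layout. Let it vanish on the rest of the first period and equal $-2$ on the second. The result encodes the initial state with offset $0$. We have used $O(I/t)$ layers, with biases of size $2^{O(I/t)}$.

\smallskip
\emph{One step.} Let $h$ encode a state with layout $\pi$ and offset $o$, and let $\pi'$ be the other layout. The $R^2$ differences $\pi'_\mu-\pi_{\mu'}$ lie in $(-q,q)$ and are distinct modulo $q$. For the step \eqref{step}, define a filter $w$ by
$$
w_q=2A+1,\qquad w_{q+\pi'_\mu}=2A+\eta\beta_\mu,\qquad w_{q(e+1)+\pi'_\mu-\pi_{\mu'}}=a_{\mu\mu'e}
$$
for $\mu,\mu'\ge1$ and $0\le e\le t$, with all other entries zero. It is supported in $\{0,\dots,3qt\}$, and $\|w\|_1\le A+2RA+1$.

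Consider the position $o+q+qi+\pi'_\mu$ with $1\le i\le I$. Since the differences are distinct modulo $q$, the value of $w*h$ there is $2A+1$ if $\mu=0$, and $2A+\eta\Lambda_\mu(i)$ if $\mu\ge1$. At every other position, the ones of $h$ meet only the entries $a_{\mu\mu'e}$ of $w$ and contribute at most $A$. The remaining entries of $h$ contribute at most $\eta A^T\|w\|_1\le1\le A$. Hence $\sigma(w*h-2A)$ encodes the next state, with layout $\pi'$ and offset $o+q$.

If $s\ge3q$, then $3qt\le s$, and this operation is a single layer with a constant bias. Otherwise $t=1$, and we factor the symbol of $w$ into at most $3q$ real polynomials of degree at most two. The Mahler measure $\mathfrak m$ is multiplicative and satisfies $\mathfrak m(p)\le\|p\|_1\le2^{\deg p}\mathfrak m(p)$. So the factors can be scaled to have $\ell_1$ norms at most $2^{3q}\|w\|_1$. Lemma 2(a), with $p_j=0$ and $\beta=2A$, then realizes the step by $O(1)$ layers with parameters of size $O(1)$.

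\smallskip
\emph{The size of the parameters.} The required sum is read from the last encoding with outer coefficients $0$ and $\pm\epsilon/\eta$. We have thus represented it by a network of depth $J'\asymp T+I/t$ in which all biases are admissible. For some positive integer $a=O(1)$, its filters have $\ell_1$ norms at most $2^a$, and its biases and outer coefficients are bounded by $2^{aJ'}$.

By positive homogeneity of $\sigma$, we may multiply layer $j\ge1$ by $2^{-aJ'-aj}$. All filter norms and biases are then at most $1$. Append $3aJ'$ layers with zero bias which multiply by $2$, and divide the outer coefficients by $2^{aJ'}$. The output is unchanged, and all parameters obey the bound $B=2$. Identity layers with zero bias bring the depth to any $J\ge(3a+1)J'$. This proves Theorem D. \qed

\end{document}
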